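# A Short Proof of the Pintea–Trif Theorem on Perturbed Gradients of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a $C^2$-smooth convex function on an open convex set $D\subseteq\mathbb R^n$, let $A$ be a linear transformation, and let $i_D$ be the inclusion of $D$. Pintea and Trif gave spectral conditions on $A$ under which $\nabla f+A-i_D$ is $\eta$-monotone for a specified $\eta\in(-1,0)$, but not Minty-Browder monotone, provided that the Hessian of $f$ is uniformly small. We give a short, self-contained proof of this theorem by estimating the distance from a difference quotient to a line. The proof needs weaker conditions on $A$. It replaces the three original bounds on the Hessian, two of which are roots of quadratic equations, by two less restrictive linear inequalities. The same lemma yields their companion theorem on $\nabla f+A$, as well as their injectivity theorem without its eigenvalue hypothesis.

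*Keywords:* Minty-Browder monotone operator, $\eta$-monotone operator, convex function, global injectivity

*2020 Mathematics Subject Classification:* 47H05, 26B25, 47A12

## 1. Introduction

Let $D\subseteq\mathbb R^n$ and $\eta\in(-1,1)$. One says that $S:D\to\mathbb R^n$ is *$\eta$-monotone* when

$$\langle Sx-Sy,x-y\rangle\ge\eta\,\|Sx-Sy\|\,\|x-y\|\quad\text{for all }x,y\in D.$$

The case $\eta=0$ is *Minty-Browder monotonicity*. A negative $\eta$ allows the angle between $Sx-Sy$ and $x-y$ to be obtuse, while keeping it uniformly away from $\pi$. If one asks only that this angle never be $\pi$, one obtains the *h-monotone* operators of Kassay and Pintea [1].

The notion of $\eta$-monotonicity is due to Marian, Peter and Pintea [2, 3], whose non-monotone examples are mostly planar. Pintea and Trif [4] found examples in higher dimensions by adding linear maps to gradients of convex functions. Their principal result, [4, Theorem 1.12], is recalled below as Theorem 1.1. Their proof, the only one known to us, verifies the hypotheses of [2, Theorem 1.1]. It uses the four estimates of [4, Theorem 1.9], a chain of inequalities between radicals, and the analysis of two quadratic equations.

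Our aim is to prove this theorem directly from one elementary lemma, without using any result of [1–4]. The radicals in [4] arise because a cosine is bounded from above and the bound is then substituted into $\sqrt{1-\cos^2\theta}$. We bound the sine instead. Up to a factor it is the distance to a line, which is a $1$-Lipschitz function, so the Hessian enters the estimate linearly.

### 1.1. Background and notation

In what follows, $D\subseteq\mathbb R^n$ is nonempty, open and convex, $f:D\to\mathbb R$ is convex and $C^2$-smooth, and $A:\mathbb R^n\to\mathbb R^n$ is linear. We put

$$T:=\nabla f+A,\qquad \hat T:=T-i_D .$$

The Hessian operator of $f$ at $z$ is written $h_f(z)$, and

$$m_f:=\inf_{z\in D}\|h_f(z)\|,\qquad \sigma_f:=\sup_{z\in D}\|h_f(z)\|.$$

With $u$ ranging over the unit sphere, let

$$\lambda_A:=\min\langle Au,u\rangle,\quad \mu_A:=\max\langle Au,u\rangle,\quad b_A:=\min\|Au\|,\quad a_A:=\max\|Au\|.$$

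Thus $\lambda_A,\mu_A$ are the extreme eigenvalues of $(A+A^*)/2$, and $b_A^2,a_A^2$ are those of $A^*A$. To these constants from [4] we add

$$\tau_A:=\min\operatorname{dist}(Au,\mathbb Ru)=\min\sqrt{\|Au\|^2-\langle Au,u\rangle^2}. \tag{1}$$

For an operator $S:D\to\mathbb R^n$ and a pair of distinct points $x,y\in D$, set

$$u:=\frac{x-y}{\|x-y\|},\qquad v:=\frac{Sx-Sy}{\|x-y\|},\qquad r:=\|v\|. \tag{2}$$

Let $\theta\in[0,\pi]$ be the angle between $u$ and $v$, with $\theta:=0$ if $v=0$. Then

$$r\cos\theta=\langle v,u\rangle,\qquad r\sin\theta=\operatorname{dist}(v,\mathbb Ru).$$

These are the coordinates of the *scaled relative graph* of Ryu, Hannah and Yin [5]. We borrow their planar point of view, but need none of their theorems. In these terms, the quantities studied in [2, 4] are

$$i_S:=\inf_{v\ne0}\cos\theta,\qquad s_S:=\sup_{v\ne0}\cos\theta,\qquad i'_S:=\inf r,\qquad \eta_S:=\frac{i_Si'_S-1}{\sqrt{1-s_S^2}},$$

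the last being defined when $|s_S|<1$. The operator $S$ is $\eta$-monotone exactly when $i_S\ge\eta$. In particular, it fails to be Minty-Browder monotone exactly when $i_S<0$.

The theorem to be proved is the following.

**Theorem 1.1** (Pintea and Trif [4, Theorem 1.12]). *Assume that*

$$\lambda_A>0,\qquad \mu_A<\min\Big\{b_A,\frac{b_A}{a_A}\Big\},\qquad a_A-\lambda_A\mu_A<\sqrt{b_A^2-\mu_A^2}. \tag{3}$$

*If $\sigma_f$ is small enough, then $\eta_T$ is defined and*

$$-1<\eta_T\le i_{\hat T}<0. \tag{4}$$

*Hence $\hat T$ is $\eta_T$-monotone and is not Minty-Browder monotone.*

### 1.2. Contents of the paper

We obtain Theorem 1.1 as a special case of an explicit statement.

**Theorem 1.2.** *Let $f$ be a $C^2$-smooth convex function on a nonempty open convex set $D\subseteq\mathbb R^n$, and let $A$ be linear with $\lambda_A>0$. If*

$$m_f<1-\lambda_A \tag{5}$$

*and*

$$(2+\lambda_A)\,\sigma_f<\lambda_Ab_A+\tau_A-a_A, \tag{6}$$

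*then $\eta_T$ is defined and* (4) *holds.*

Nothing is lost quantitatively. By Remark 2.2, conditions (5) and (6) hold throughout the range of $\sigma_f$ obtained in the original proof.

The next statement concerns $T$ itself. It is [4, Theorem 1.7], with the assumption $m_f<-\mu_A$ relaxed to $m_f<-\lambda_A$.

**Theorem 1.3.** *Let $f$ be a $C^2$-smooth convex function on a nonempty open convex set $D\subseteq\mathbb R^n$, and let $A$ be linear. If $\sigma_f<b_A+\lambda_A$ and $m_f<-\lambda_A$, then*

$$-1<\frac{\lambda_A}{b_A-\sigma_f}\le i_T<0.$$

All three theorems are proved in Section 2. Section 3 deals with injectivity.

### 1.3. Unperturbed gradients

The linear term cannot be omitted, since $\eta_{\nabla f}$ is undefined when $s_{\nabla f}=1$. In [4, Theorem 1.13] this equality is obtained from the Morse lemma, for functions with a unique minimum point and a positive definite Hessian. It is enough to differentiate along an eigenvector.

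**Proposition 1.4.** *If $f$ is convex and $C^2$-smooth, and $h_f(y)\ne0$ for some $y\in D$, then $s_{\nabla f}=1$.*

*Proof.* Choose a unit vector $e$ with $h_f(y)e=\alpha e$ and $\alpha>0$. In (2) take $S=\nabla f$ and $x=y+te$ with $t\downarrow0$. Then $u=e$ and $v\to\alpha e$, so $\cos\theta\to1$. $\square$

## 2. The proofs

From now on $u,v,r,\theta$ refer to $S=T$. The difference quotient of $\hat T$ is then $v-u$. We drop the subscripts $A$ and $f$.

**Lemma 2.1.** *If $\sigma<\infty$, then every pair $x\ne y$ in $D$ satisfies*

$$r\cos\theta\ge\lambda,\qquad r\sin\theta\ge\tau-\sigma,\qquad b-\sigma\le r\le a+\sigma. \tag{7}$$

*Moreover,*

$$\inf_{x\ne y}\,r\cos\theta\le\lambda+m. \tag{8}$$

*Proof.* We have $v=Au+w$, where

$$w=\int_0^1h_f\big(y+t(x-y)\big)u\,dt .$$

The Hessian is positive semidefinite, so $\langle w,u\rangle\ge0$, which gives the first inequality in (7). The others hold because $\|w\|\le\sigma$ and the functions $\operatorname{dist}(\cdot,\mathbb Ru)$ and $\|\cdot\|$ are $1$-Lipschitz.

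For (8), take any $y\in D$ and a unit vector $e$ with $\langle Ae,e\rangle=\lambda$. If $x=y+te$ and $t\downarrow0$, then $\langle v,u\rangle\to\lambda+\langle h_f(y)e,e\rangle\le\lambda+\|h_f(y)\|$. $\square$

**Proof of Theorem 1.2.** Since $r\cos\theta\ge\lambda>0$, every $v$ is nonzero and every $\theta$ lies in $[0,\pi/2)$. Hence

$$d:=\sqrt{1-s_T^2}=\inf\sin\theta .$$

From (7) we get $(a+\sigma)\,i_T\ge\lambda$ and $(a+\sigma)\,d\ge\tau-\sigma$, as well as $i'_T\ge b-\sigma$. Therefore

$$(a+\sigma)(i_Ti'_T+d)\ \ge\ \lambda i'_T+\tau-\sigma\ \ge\ \lambda(b-\sigma)+\tau-\sigma\ >\ a+\sigma,$$

where the last inequality is (6) rearranged. Thus $1-i_Ti'_T<d$.

By (5) and (8), some pair has $r\cos\theta<1$. For this pair $\langle v-u,u\rangle<0$, so $i_{\hat T}<0$. The same pair shows that $i_Ti'_T\le r\cos\theta<1$. Consequently $0<1-i_Ti'_T<d$, which means that $\eta_T$ is defined and $-1<\eta_T<0$.

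Finally, every pair satisfies $\|v-u\|\ge\operatorname{dist}(u,\mathbb Rv)=\sin\theta\ge d$. As $\eta_T<0$, it follows that

$$\langle v-u,u\rangle=r\cos\theta-1\ \ge\ i_Ti'_T-1=\eta_T\,d\ \ge\ \eta_T\|v-u\|. \tag{9}$$

Hence $i_{\hat T}\ge\eta_T$. $\square$

**Proof of Theorem 1.1.** For unit vectors $u$ we have $0<\langle Au,u\rangle\le\mu<b$, so (1) gives $\tau\ge\sqrt{b^2-\mu^2}$. By (3),

$$\lambda b+\tau-a>\lambda\mu+\sqrt{b^2-\mu^2}-a>0\qquad\text{and}\qquad \lambda\le\mu<\frac ba\le1 .$$

Since $m\le\sigma$, Theorem 1.2 applies whenever $\sigma$ is less than the positive number

$$\min\Big\{1-\lambda,\ \frac{\lambda b+\tau-a}{2+\lambda}\Big\}.\qquad\square$$

**Proof of Theorem 1.3.** Here $\lambda<0$, and (7) gives $r\ge b-\sigma>-\lambda>0$. Hence $\cos\theta\ge\lambda/r\ge\lambda/(b-\sigma)>-1$ for every pair. By (8), some pair has $\cos\theta<0$. $\square$

The bounds on $r\cos\theta$ and $r$ in (7) already occur in [4], where they give the lower bound of Theorem 1.3 in the same way. The inequality $\eta_T\le i_{\hat T}$, reproved in (9), is due to Marian, Peter and Pintea [2, Theorem 1.1]. We know their theorem through its restatement in [4] and claim no novelty for that step. The ingredient absent from [4] is the bound on $r\sin\theta$.

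The rest of this section compares our hypotheses with those of [4] and is not needed for the proofs.

**Remark 2.2.** Assume (3), and put $\kappa:=\sqrt{b^2-\mu^2}$. The proof in [4] requires the bounds numbered (25), (28) and (31) there. For $\sigma\ge0$ they are equivalent, respectively, to

$$2\sigma<b-\mu,\qquad (a+\sigma)(\mu+\sigma)<b-\sigma,\qquad (a-\lambda\mu+\sigma)^2<\kappa^2-2\sigma(b+\mu).$$

The second yields $\lambda+m\le\mu+\sigma<1$, which is (5). Since $0<\kappa\le b+\mu$, the third yields $\kappa>2\sigma$ and $(a-\lambda\mu+\sigma)^2<(\kappa-\sigma)^2$. Thus

$$2\sigma<\lambda\mu+\kappa-a .$$

The first yields $\lambda\sigma<\lambda(b-\mu)$. Adding the last two inequalities and using $\kappa\le\tau$, we obtain (6).

**Example 2.3.** Let $n$ be even and $A=pI_n+qB$, where $B$ is a skew-symmetric isometry and $q\neq0$. This is the main family considered in [4]. With $\rho:=\sqrt{p^2+q^2}$ we have

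$$\lambda=\mu=p,\qquad a=b=\rho,\qquad \tau=|q|,\qquad \eta_A=\frac{(p-1)\rho}{|q|}.$$

Suppose that

$$p<1\qquad\text{and}\qquad (1-p)\rho<|q|. \tag{10}$$

Then $p>0$, because $|q|\le\rho$, and Theorem 1.2 gives (4) for

$$\sigma<\min\Big\{1-p,\ \frac{|q|-(1-p)\rho}{2+p}\Big\}.$$

Condition (10) says precisely that $-1<\eta_A<0$. So, within this family, Theorem 1.2 covers every $A$ for which (4) holds with $f=0$.

For $p=1/2$ and $q=\sqrt3/2$, the range above is $\sigma<(\sqrt3-1)/5\approx0.146$. The range obtained in [4] is $\sigma<(2\sqrt{21}-9)/4\approx0.041$.

## 3. Global injectivity via the distance estimate

In [4], injectivity is derived from h-monotonicity and local invertibility by means of [1, Corollary 4.12]. Lemma 2.1 gives it directly, together with a Lipschitz inverse.

**Proposition 3.1.** *Let $f$ be a $C^2$-smooth convex function on a nonempty open convex set $D\subseteq\mathbb R^n$, and let $A$ be linear.*

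1. *If $\sigma_f<b_A$, then $\nabla f+A$ is injective, and its inverse is Lipschitz with constant $1/(b_A-\sigma_f)$.*
2. *If $\sigma_f<\tau_A$, then $\nabla f+A-t\,i_D$ is injective for every $t\in\mathbb R$, and its inverse is Lipschitz with constant $1/(\tau_A-\sigma_f)$.*

*Proof.* The difference quotients of the two operators are $v$ and $v-tu$. By (7), we have $\|v\|\ge b-\sigma$ and $\|v-tu\|\ge\operatorname{dist}(v,\mathbb Ru)\ge\tau-\sigma$. $\square$

**Remark 3.2.** The first assertion contains [4, Proposition 3.1]. Indeed, the hypothesis $\sigma<\min\{b+\lambda,-\mu\}$ made there forces $\lambda<0$, and hence $\sigma<b$.

The second assertion, with $t=1$, contains [4, Theorem 3.2]. That theorem concerns $A=pI_n+qB$ with $p>0$ and $q\ne0$, and one of its hypotheses is $\sigma<(\rho-p)/2$. Since $\rho-p\le|q|=\tau$, this already suffices. In particular, one may drop the assumption made there that $1-p$ is not an eigenvalue of any of the operators $h_f(x)+qB$.
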